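# Divided Load, Hard to Conquer: High-Multiplicity Semi-Flexible Allocation Is NP-Hard for 21 Application Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-flexible cloud resource allocation, the CPU load of an application can be divided among many machines, but each of them pays the application's full memory footprint. Przybylski, Żuk and Rzadca solved this model in polynomial time when all applications are identical. One would expect the same for any fixed number of application types, because this holds when the load cannot be divided.

We show that it fails unless P = NP. When multiplicities are written in binary, minimizing the number of machines and minimizing the maximum CPU usage are both NP-hard for 21 types. The machines are identical, and each application fits on one machine.

The proof rests on an unconditional example. For every $N$, there is an input with at most 19 types in which every allocation on the fewest machines consists of $N$ independent groups of machines, no two of the same size. Without load division, a number of patterns bounded in terms of the number of types always suffices.

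## I. Introduction

A cloud resource manager that controls the load balancer can fill the spare CPU of one machine with a fraction of an application running mostly elsewhere. The price is another copy of that application in memory. Przybylski, Żuk and Rzadca [1] formalized this trade-off. They proved NP-hardness for arbitrary requirements, and computed the optimum for identical applications in time polynomial even in the logarithm of their number.

Between these cases lies a natural one: very many applications of a few *types*. In the single-instanced model, where no load is divided, this case is polynomial for every fixed number $d$ of types, by a theorem of Goemans and Rothvoss [2]. Their algorithm depends on averaging. If the contents of two machines agree modulo 2, both can be replaced by their mean, so $2^d$ machine patterns suffice [3].

In this paper, we show that dividing the load destroys both the bound on patterns and the algorithm. Divided applications connect machines into long chains, and a lightly loaded machine in a chain limits the load that can be shifted through it. We use this bottleneck to build chains at many scales that cannot be mixed with one another. A fixed number of types then imitates a longer list of different machines.

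Our contributions are the following:

- For every $N$, we construct an input with at most 19 types whose allocations on the fewest machines all have $N$ groups of different sizes (Sect. III).
- We prove that both objectives of [1] are NP-hard for 21 types with binary multiplicities (Sect. IV-B). The hard inputs consist of at most 66 integers.
- We show that the binary encoding is needed: if the numbers of applications and machines are unary, every fixed $d$ is polynomial (Sect. IV-C).

## II. Problem description

We use the model of [1], with applications grouped into types. There are $m$ identical machines with CPU capacity $P$ and memory capacity $Q$. Type $i\in\{1,\dots,d\}$ consists of $n_i$ applications, each with load $p_i$ and memory requirement $q_i$. All these numbers are positive integers written in binary.

An *allocation* places instances of each application on distinct machines and gives each instance a non-negative real *share*. The shares of an application sum to its load. Every instance occupies the application's whole memory requirement. An allocation is *feasible* if each machine uses at most $P$ units of CPU and $Q$ units of memory. A machine is *full* if it uses exactly $P$ units of CPU.

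The problem Allocation asks whether a feasible allocation exists. It is the decision version of both objectives: minimizing $m$ for a given $P$, and minimizing $P$ for a given $m$.

We write $|u|$ for the $\ell_1$-norm of a vector, and we use two elementary tools.

*Anchors.* For $0<p<P$ and $0\le q<Q/2$, an *anchor with room $(p,q)$* is an application with load $P-p$ and memory requirement $Q-q$. No two anchors can share a machine. Thus an input with $m$ anchors needs at least $m$ machines, and on $m$ machines each machine hosts one whole anchor. We identify the anchor with a machine of capacities $(p,q)$. If the total load is $mP$, all $m$ machines are full.

*Digits.* Let $e_0,\dots,e_{r-1}$ be integers with $|e_i|<D$. If $\sum_i e_iD^i\equiv0 \pmod{D^r}$, then every $e_i$ is zero, by repeated reduction modulo $D$.

## III. Many different groups from few types

Fix integers $\nu_1,\dots,\nu_N\ge1$, $g_1,\dots,g_N\ge0$ and $L\ge0$. We construct a *gadget* with at most 19 types. It behaves like a list of machines in which, for each $j$, there are $\nu_j$ machines with $g_j$ free units of CPU and one free unit of memory. The number $L$ bounds the load that will use these machines.

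### A. Chains

**Example 1.** Take $K+1$ applications with load $a$, called *services* and numbered $0,\dots,K$. Between consecutive services put a machine with capacity $b<a$, called a *link*. Put a *head* machine with capacity $h$ before the first service, and a *tail* machine after the last one. Assume
$$K(a-b)\le h\le a .$$
Give service $i$ the share $h-i(a-b)$ on its left machine and $a-h+i(a-b)$ on its right machine. All shares are non-negative, and the head and the links are full. If the tail has capacity $(K+1)a-Kb-h+g$, then exactly $g$ units remain free on it.

We need such a chain for every $j$, each at a much smaller scale than the previous one, and all built from the same types. The *weight* of a chain element (its load or capacity above) will therefore be an affine function of a vector $u$ that counts auxiliary blocks attached to it. We first choose these functions.

### B. Weights

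Let $\theta=2^{1/10}$, so that $\theta^5=\sqrt2$. Put
$$\xi^a=(1,-\theta^5),\qquad \xi^b=(\theta,-\theta^6),\qquad \xi^h=(\theta^2,-\theta^7,\theta^3,\theta^4,\theta^8,\theta^9),$$
and let $\xi\in\mathbb R^{10}$ be their concatenation.

**Lemma 1.**

1. If $u\in\mathbb Z^{10}$ and $0<|u|\le R$, then $|\xi\cdot u|\ge(2R)^{-9}$.
2. Let $Y\ge1$ be an integer, and let $J\subseteq[-Y,Y]$ be a closed interval of length $\varepsilon\in(0,1]$. There are integers $u_1\ge0$ and $u_2\ge Y$, both $O(Y/\varepsilon^2)$, with $u_1-\sqrt2u_2\in J$.

*Proof.* (1) Since $X^{10}-2$ is irreducible, $\xi\cdot u$ is a non-zero algebraic integer. The product of its ten conjugates thus has absolute value at least 1, and each conjugate has absolute value at most $2R$.

(2) Take the least $e\ge0$ with $\mu=(3-2\sqrt2)^e\le\varepsilon$. Then $\mu=p-q\sqrt2$ for integers $p,q\ge0$ with $p+q\sqrt2=1/\mu<6/\varepsilon$. The progression $-\sqrt2Y+k\mu$ enters $J$ for some integer $0\le k\le3Y/\mu$. Take $u_1=kp$ and $u_2=Y+kq$. ∎

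We now construct three sequences of nested intervals. Start with $c_0=0$, $\varepsilon_0=1$, and $I^x_0=[0,1]$ for $x\in\{a,b,h\}$. At stage $j=1,\dots,N$, call a non-negative integer vector $u^x_j$ *admissible* if $-\xi^x\cdot u^x_j$ lies in the left half of $I^x_{j-1}$. The stage has four steps.

1. Choose admissible $u^a_j$ and $u^b_j$ with $c_j:=|u^b_j|>c_{j-1}$. Put $K_j=(4c_j)^{11}$.
2. Choose an admissible vector of the form
$$u^h_j=\big(\ast,\ \ast,\ K_j,\ (K_j+1)|u^a_j|,\ K_jc_j,\ g_j\big).$$
3. Put $\varepsilon_j=\varepsilon_{j-1}R_j^{-30}$, where
$$R_j=\sum_{i\le j}\nu_i\Big[(K_i+1)(1+|u^a_i|)+K_i(1+c_i)+1+|u^h_i|\Big].$$
4. Put $I^a_j=-\xi^a\cdot u^a_j+\varepsilon_j[8K_j+4,\,8K_j+5]$, and $I^x_j=-\xi^x\cdot u^x_j+\varepsilon_j[8K_j,\,8K_j+1]$ for $x\in\{b,h\}$.

The vectors are supplied by Lemma 1(2), because the first two entries of each $\xi^x$ form a multiple of $(1,-\sqrt2)$. We have $R_j>K_j\ge2^{22}$, so $(8K_j+5)\varepsilon_j\le\varepsilon_{j-1}/2$ and $I^x_j\subseteq I^x_{j-1}$. Let $\gamma^x$ be the left end of $I^x_N$.

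It remains to pass to integers. Put
$$D=R_N+L+1,\qquad \Lambda=2R_N^2D^6/\varepsilon_N .$$
For $x\in\{a,b,h\}$, define $x(u)=\tilde\gamma^x+\tilde\xi^x\cdot u$ by moving each coefficient of $\Lambda(\gamma^x+\xi^x\cdot u)$ by less than $D^6$ to an integer. Choose the residues so that, modulo $D^6$ and for $u\ge0$,
$$
\begin{aligned}
a(u)&\equiv-D^2-D^4|u|,\\
b(u)&\equiv-D^2+D^3+D^5|u|,\\
h(u)&\equiv-D-D^2-D^3u_3-D^4u_4-D^5u_5+u_6 .
\end{aligned}
$$
For tails, $u$ is a single number and $t(u)=D+D^6u$; that is, $\tilde\gamma^t=D$ and $\tilde\xi^t=D^6$. Let $\tilde\xi$ be the concatenation of $\tilde\xi^a,\tilde\xi^b,\tilde\xi^h$. Write $a_j=a(u^a_j)$, $b_j=b(u^b_j)$ and $h_j=h(u^h_j)$.

The residues serve as a checksum. Consider $k_a$ services, $k_b$ links, $k_h$ heads and $k_t$ tails, where the vectors of the first three kinds sum to $U^a,U^b,U^h$. Their *surplus* is the total weight of the machines minus the total weight of the services. Modulo $D^6$, it equals
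$$
\begin{aligned}
U^h_6&+D(k_t-k_h)+D^2(k_a-k_b-k_h)+D^3(k_b-U^h_3)\\
&+D^4(|U^a|-U^h_4)+D^5(|U^b|-U^h_5).
\end{aligned}\tag{1}
$$

**Lemma 2.** The following hold.

1. For each $j$, $0<b_j<a_j\le\Lambda R_j^{-28}$ and $K_j(a_j-b_j)\le h_j\le a_j$.
2. $\sum_j\nu_jK_jb_j\le\Lambda$.
3. If $u\in\mathbb Z^{10}$ and $0<|u|\le R\le2R_N^2$, then $|\tilde\xi\cdot u|\ge\frac12\Lambda(2R)^{-9}$.
4. For each $j$, the number $t_j=(K_j+1)a_j-K_jb_j-h_j+g_j$ equals $t(u^t_j)$ for an integer $u^t_j\ge0$.

*Proof.* (1) Rounding changes the value at $u^x_j$ by at most $R_ND^6\le\Lambda\varepsilon_j$. Since $\gamma^x\in I^x_j$, we get
$$\frac{b_j}{\Lambda\varepsilon_j},\ \frac{h_j}{\Lambda\varepsilon_j}\in[8K_j-1,\,8K_j+2],\qquad \frac{a_j}{\Lambda\varepsilon_j}\in[8K_j+3,\,8K_j+6].$$
The inequalities follow, using $\varepsilon_j\le R_j^{-30}$ and $8K_j+6\le R_j^2$.

(2) As $\nu_jK_j\le R_j$, the sum is at most $\Lambda\sum_jR_j^{-27}$. The $R_j$ are distinct integers greater than 1, so this is at most $\Lambda$.

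(3) Rounding changes $\Lambda\xi\cdot u$ by at most $2R_N^2D^6\le\Lambda R_N^{-30}$. Also $(2R)^{-9}\ge(4R_N^2)^{-9}\ge R_N^{-19}$. Apply Lemma 1(1).

(4) Apply (1) of the checksum to $K_j+1$ services with vector $u^a_j$, $K_j$ links with vector $u^b_j$, a head with vector $u^h_j$ and a tail with vector 0. All brackets vanish, which gives $t_j\equiv D\pmod{D^6}$. By the first part of the lemma, $t_j\ge0$. ∎

### C. Machines and applications

Let $M$ be the largest of the numbers $|u^x_j|$, over all $j$ and $x\in\{a,b,h,t\}$. Let $\Xi$ be the largest absolute value of a coefficient of $a,b,h,t$. Put
$$\Sigma=\sum_j\nu_j(K_jb_j+h_j+t_j),\qquad \Omega=2(R_N\Xi+\Sigma+L),\qquad \kappa=M+L+3,$$
$$P=(M+2)\Omega,\qquad Q=2\kappa^5 .$$

An *$x$-block of kind $s$* has size $\Omega-\tilde\xi^x_s$, and a *neutral* $x$-block has size $\Omega$. A set of $x$-blocks has *vector* $u$ if it contains $u_s$ blocks of kind $s$ for each $s$. Subtracting the sizes of $M$ blocks with vector $u$ from $M\Omega+\tilde\gamma^x$ leaves exactly $x(u)$.

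The gadget uses the following types. For a machine, the table gives the room of its anchor.

| Element | Role | CPU | Memory | Types |
|---|---|---|---|---|
| service | application | $M\Omega+\tilde\gamma^a$ | $\kappa$ | 1 |
| $a$-block | machine | its size | $\kappa$ | 3 |
| link | machine | $M\Omega+\tilde\gamma^b$ | $M\kappa^4+2\kappa$ | 1 |
| $b$-block | application | its size | $\kappa^4$ | 3 |
| head | machine | $M\Omega+\tilde\gamma^h$ | $M\kappa^3+\kappa$ | 1 |
| $h$-block | application | its size | $\kappa^3$ | 7 |
| tail | machine | $M\Omega+D$ | $M\kappa^2+\kappa+1$ | 1 |
| $t$-block | application | its size | $\kappa^2$ | 2 |

There are 19 types. All CPU entries lie strictly between 0 and $P$, and all memory entries are below $Q/2$.

A *$j$-chain* consists of $K_j+1$ services, $K_j$ links, one head and one tail. Each of them comes with $M$ blocks, with vector $u^a_j$, $u^b_j$, $u^h_j$ or $u^t_j$, respectively. The gadget consists of the elements of $\nu_j$ such chains for each $j$; types of multiplicity zero are omitted. Note that $R_j$ counts the services, links and heads, together with their non-neutral blocks, in all $i$-chains with $i\le j$.

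**Lemma 3.** The gadget can be computed in time polynomial in $2^N$ and the bit length of its parameters. It has a feasible allocation on its own machines in which, for each $j$, $\nu_j$ tails have $g_j$ free units of CPU and one free unit of memory. All other machines are full.

*Proof.* The integers chosen at stage $j$, including $1/\varepsilon_j$, are bounded by a fixed polynomial in $1/\varepsilon_{j-1}$, $\nu_j$ and $g_j$. Each stage therefore multiplies bit lengths by at most a constant. Computations in $\mathbb Q(\theta)$ are exact, and Lemma 1(1) shows that signs can be determined with polynomial precision. The remaining numbers have polynomial length.

For the allocation, let each service fill its $M$ blocks, and put every other block whole on its link, head or tail. In a $j$-chain, the remaining loads and capacities are $a_j,b_j,h_j,t_j$. By Lemma 2(1) and 2(4), Example 1 applies. ∎

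### D. The structure of optimal allocations

An *extension* of the gadget adds two things:

- *clients*, which are applications with memory requirement 1 and total load at most $L$;
- further anchors, with rooms $(p,q)$ satisfying $p,q\le L$.

We require the total load to be $mP$, where $m$ is the number of all anchors. In the next three lemmas, fix a feasible allocation of an extension on $m$ machines. Every machine is full.

**Lemma 4.** Every link, head and tail hosts exactly $M$ whole blocks of its own letter. Every $a$-block is filled by a single service, and every service fills exactly $M$ of them.

*Proof.* A $b$-block fits only on a link, and a link holds at most $M$ of them. There are $M$ times as many $b$-blocks as links. Thus each $b$-block has one instance, and each link holds exactly $M$.

The memory left on a link is $2\kappa<\kappa^2$, too little for any other block. The same argument now applies to $h$-blocks and heads, and then to $t$-blocks and tails. As the weights are affine, the total CPU left on links, heads and tails is $\Sigma$.

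An $a$-block has capacity greater than $L$, so clients alone cannot fill it. It therefore hosts a service, which takes all its memory and hence all its CPU. Services do not fit on the added machines, because $L<\kappa$.

Suppose a service fills $M'$ blocks with vector $u$. Its remaining load is $(M-M')\Omega+a(u)$, and it must lie in $[0,\Sigma]$. Since $|a(u)|\le R_N\Xi$ and $\Omega>\Sigma+R_N\Xi$, we get $M'=M$. ∎

Each service, link, head and tail now has a vector, and a non-negative weight given by $a$, $b$, $h$ or $t$. Form a bipartite graph on these elements, joining a service to each link, head or tail that hosts it. By the memory left, links have degree at most 2, and heads and tails have degree at most 1.

**Lemma 5.** Every component of this graph is a tree with one head and one tail, and all its machines attain their maximum degree. Let $u$ be the vector of its head. Then the tree has $u_3$ links and $u_3+1$ services, with $|U^a|=u_4$ and $|U^b|=u_5$. Its tail leaves exactly $u_6$ units of CPU and one unit of memory to clients. Its other machines host no clients.

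*Proof.* The surplus of a component equals the client load on its machines. It is thus an integer in $[0,L]$. In (1), we have $0\le U^h_6\le R_N$, and each bracket has absolute value at most $R_N$. Since $D>R_N+L$, the digit argument shows that the surplus equals $U^h_6$ and all brackets vanish.

If $k_h=0$, then $k_t=0$, $k_b=U^h_3=0$ and $k_a=0$, so the component is empty. Hence $k_h\ge1$. The component has $2k_b+3k_h$ vertices and at most $2k_b+2k_h$ edges. Connectivity forces $k_h=1$, a tree, and equality in all degree bounds. The only memory still free is one unit on the tail. ∎

The head thus declares what its tree contains. The key step is that only the intended declarations can occur.

**Lemma 6.** For each $j$, exactly $\nu_j$ trees have a head with vector $u^h_j$, and there are no other trees.

*Proof.* The *census* of a set of trees consists of its numbers of services, links and heads, and the norms $|U^a|,|U^b|,|U^h|$. By Lemma 5, a tree whose head has vector $u^h_j$ has the census of a $j$-chain.

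We remove trees one at a time. We maintain that the remaining trees have the census of a collection of $\nu'_i\le\nu_i$ $i$-chains, for $i=1,\dots,N$. Initially $\nu'=\nu$. Let $j$ be the largest index with $\nu'_j>0$. It suffices to find a remaining tree whose head has vector $u^h_j$. We then remove it and decrease $\nu'_j$; when $\nu'=0$, no head remains.

*Step 1: some remaining link has vector $u^b_j$.* There are $e\ge K_j$ remaining links. Since $c_1<\dots<c_j$, the norms of their vectors sum to at most $ec_j$. Suppose that none has vector $u^b_j$, and let $e'$ of them have norm at most $c_j$.

By Lemma 2(3), the weight of each of these $e'$ links differs from $b_j$ by at least
$$\Gamma=\tfrac12\Lambda(4c_j)^{-9}.$$
We have $\Gamma\ge\Lambda/(2R_j)>b_j$, and weights are non-negative. Thus each of these links has weight at least $\Gamma$. All links together have weight $\sum_i\nu_iK_ib_i\le\Lambda$, so $e'\le2(4c_j)^9$.

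The other links have norm at least $c_j+1$, so $(e-e')(c_j+1)\le ec_j$. This gives
$$e\le e'(c_j+1)\le(4c_j)^{10}<K_j,$$
a contradiction.

*Step 2: the tree of this link has the required head.* Deleting the link splits its tree in two. Let $Z$ be the part without the tail. It has $k$ links, $k+1$ services and $\chi\in\{0,1\}$ heads, for some $k\ge0$. Let $U^a,U^b,U^h$ now denote the sums of vectors in $Z$.

The machines of $Z$ are full and host no clients. The share $y\in[0,b_j]$ that the deleted link gives to $Z$ is therefore the weight of the services of $Z$ minus the weight of its machines. That is,
$$y=(k+1)a_j-kb_j-\chi h_j+\tilde\xi\cdot v,\tag{2}$$
where
$$v=\big(U^a-(k+1)u^a_j,\ \ ku^b_j-U^b,\ \ \chi u^h_j-U^h\big).$$

The census gives $k+1\le R_j$ and $|U^a|+|U^b|+|U^h|\le R_j$. Also $|u^a_j|+|u^b_j|+|u^h_j|\le R_j$. Hence $|v|\le2R_j^2$. If $v\ne0$, Lemma 2(3) yields
$$|\tilde\xi\cdot v|\ge\tfrac12\Lambda(4R_j^2)^{-9}\ge\tfrac12\Lambda R_j^{-19}.$$
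However, equation (2) and Lemma 2(1) yield
$$|\tilde\xi\cdot v|\le(k+2)a_j\le2\Lambda R_j^{-27}.$$
Therefore $v=0$.

If $\chi=0$, equation (2) reads $y=a_j+k(a_j-b_j)>b_j$, which is impossible. So $Z$ contains the head, and $v=0$ says that its vector is $u^h_j$. ∎

Call two machines *adjacent* if they host a common application. The *groups* of an allocation are the connected components of this relation.

**Theorem 1.** For every $N$, there is an input with at most 19 types and of length $2^{O(N)}$ such that every allocation on the fewest machines has exactly $N$ groups, of pairwise different sizes.

*Proof.* Take the gadget with $\nu_j=1$, $g_j=0$ and $L=0$, and add nothing. By Lemma 3, the optimum is the number $m$ of anchors, and the total load is $mP$. By Lemmas 4–6, the groups have $K_j+2+M(K_j+1)$ machines, for $j=1,\dots,N$. The numbers $K_j$ are strictly increasing. ∎

## IV. Minimizing the number of machines and the maximum CPU usage

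The gadget has size exponential in $N$, so a polynomial reduction can afford only logarithmically many values $g_j$. We first show that this is enough.

### A. Encoding a set with few numbers

The next lemma adapts the binary-search encoding of Jansen, Ohnesorge and Pirotton [6] and the aggregation of constraints used in [6], [7].

**Lemma 7.** Let $k\ge1$, and let $W\subseteq\{1,\dots,R\}$ be a non-empty set with $|W|\le2^k$. In time polynomial in $2^k$ and $\log R$, one can find positive integers $w,g_1,\dots,g_{9k+1}$ with the following property. For every integer $0\le z\le R$, the number $w-z$ is a non-negative integer combination of the $g_j$ if and only if $z\in W$. A combination for each $z\in W$ is found within the same time.

*Proof.* List $W$ as $z_0,\dots,z_{2^k-1}$, with repetitions if needed. Put $B_i=(R+1)^{2^i}$, $B=B_k$, and $X_k=\sum_sz_sB_0^s<B$. For $i=0,\dots,k-1$, introduce non-negative integer unknowns $X_i,Y_i,Z_i,\beta_i$ with
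$$X_{i+1}=Y_i+B_iZ_i,\qquad Y_i\le B_i-1,$$
$$|X_i-Y_i|\le B_i\beta_i,\qquad |X_i-Z_i|\le B_i(1-\beta_i).$$
Here $Y_i$ and $Z_i$ are the two base-$B_i$ digits of $X_{i+1}$, and $\beta_i\in\{0,1\}$ freely selects one of them as $X_i$. The possible values of $X_0$ are thus exactly the elements of $W$.

With five slack variables for each $i$, we obtain a system $Ax=f$ of $6k$ equations in $9k$ unknowns. All coefficients, right-hand sides and entries of solutions are at most $B$ in absolute value. Put $C=9kB$, and add one more unknown with a zero column. Every solution then extends to one with $|x|=C$.

Let $E=(C+2)B$ and $F=E^{6k+2}$. Define
$$g_j=F+\sum_{r=1}^{6k}A_{rj}E^r-\delta_j,\qquad w=CF+\sum_{r=1}^{6k}f_rE^r,$$
where $\delta_j=1$ for the unknown $X_0$ and $\delta_j=0$ otherwise. Then
$$\sum_jx_jg_j-(w-z)=(|x|-C)F+\sum_r(Ax-f)_rE^r+(z-X_0).\tag{3}$$
For $z\in W$, the solution with $X_0=z$ and $|x|=C$ makes this zero.

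Conversely, suppose that (3) is zero for some integer $x\ge0$. Each $g_j$ exceeds $F-F/E$, while $w<CF+F/E$. As $E\ge C+2$, this forces $|x|\le C$. Thus $|(Ax-f)_r|\le(C+1)B<E$ and $|z-X_0|<E$. The digit argument gives $Ax=f$ and $X_0=z$, so $z\in W$. ∎

### B. Binary multiplicities

**Theorem 2.** Allocation with binary multiplicities is NP-hard, even with at most 21 types, $p_i\le P$ for all $i$, and total load exactly $mP$. Consequently, minimizing the number of machines and minimizing the maximum CPU usage are both NP-hard for 21 types.

*Proof.* We reduce from Partition [13]. Given positive integers $s_1,\dots,s_n$ with $n\ge2$, the question is whether $\sum_i\pm s_i=0$ for some choice of signs. Put
$$\beta=2n\max_is_i+1,\qquad W=\{\beta^i\pm s_i:1\le i\le n\},\qquad R=\sum_{i=1}^n\beta^i .$$
The set $W$ has $2n$ elements, all in $\{1,\dots,R\}$, and their sum is $2R$. By the digit argument, $n$ elements of $W$, with repetitions allowed, sum to $R$ exactly when they include one element for each $i$ and their signs solve Partition.

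Apply Lemma 7 with $k=\lceil\log_22n\rceil$. For each $z\in W$, fix a combination equal to $w-z$. Let $\nu_j$ be the sum of the coefficients of $g_j$ in these $2n$ combinations, and discard the indices with $\nu_j=0$. Then
$$\sum_j\nu_jg_j=2nw-2R.\tag{4}$$

Build the gadget for these $\nu_j$, $g_j$ and $L=2nw$. Add $2n$ clients with load $w$, and two anchors with room $(R,n)$, which we call *roots*. Let $m$ be the number of all anchors. By Lemma 3 and (4), the total load is $mP$, so this is an extension of the gadget. It has at most 21 types, and no load exceeds $P$. Since $N\le9k+1=O(\log n)$, the construction takes polynomial time.

Suppose that Partition has a solution. Allocate the gadget as in Lemma 3, and assign one client to each $z\in W$. This client fills tails according to the combination for $w-z$, which leaves it with load $z$. The definition of $\nu_j$ provides exactly the required tails. Put the $n$ clients with the signs of the solution on one root, and the other $n$ on the second root. Each root receives load $R$, so the allocation is feasible.

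Conversely, take a feasible allocation on $m$ machines. By Lemmas 4–6, clients run only on tails and roots, and every client share on a tail is one of the $g_j$. If a client has total share $z$ on the roots, then $w-z$ is a non-negative integer combination of the $g_j$.

Since $0\notin W$, Lemma 7 rules out $z=0$. Thus every client has an instance on a root. The roots have memory for only $2n$ instances, so every client has exactly one, and each root hosts $n$ clients. In particular $z\le R$, and Lemma 7 gives $z\in W$. A root is full, so its $n$ shares are elements of $W$ that sum to $R$. They solve Partition. ∎

### C. Unary multiplicities

The reduction creates exponentially many applications and machines. A routine dynamic program shows that, unless P = NP, this cannot be avoided.

**Lemma 8.** Allocation is solvable in time $(m+\sum_in_i)^{O(d)}$ times a polynomial in the input length.

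*Proof.* In a feasible allocation with the fewest instances, the bipartite graph of applications and machines is a forest. Otherwise, shifting load around a cycle would empty an instance. Root each tree at an application.

Let a vector $v$ count machines (coordinate 0) and applications of each type, and let $e_i$ be the unit vectors. We compute two tables.

- $\mathrm{off}_i(v)$ is the most CPU that a collection of machine-rooted trees using exactly $v$ can offer to an outside application of type $i$ placed on all their roots. All applications inside the trees must be fully served.
- $\mathrm{rem}(v,k)$ is the least load left unserved at the roots of a collection of application-rooted trees using exactly $v$, with $k_i$ roots of type $i$. All other applications must be fully served.

Empty collections have value 0, and impossible entries are $-\infty$ and $+\infty$, respectively. A single tree rooted at an application of type $i$ leaves $\max\{0,\,p_i-\mathrm{off}_i(v-e_i)\}$. A single machine-rooted tree offers the largest non-negative value of $P-\mathrm{rem}(v-e_0,k)$, over $k$ with $q_i+\sum_lk_lq_l\le Q$. Larger collections are handled by splitting off one tree in all possible ways.

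The answer is positive exactly when $\mathrm{rem}(v,k)=0$ for some $k$ and some $v=(m',n_1,\dots,n_d)$ with $m'\le m$. ∎

## V. Related Work

The closest work is [1], which introduces the model and solves the case $d=1$. Its hardness proofs use unboundedly many types. With unit memory requirements, the model becomes packing of splittable items with cardinality constraints [9], [10], where the hardness proofs likewise use unboundedly many sizes. We know of no earlier published hardness result for the semi-flexible model with fixed $d$.

For indivisible items, Eisenbrand and Shmonin [3] bound the number of patterns by $2^d$. Goemans and Rothvoss [2] decide in polynomial time, in any fixed dimension, whether a target is a sum of integer points of a polytope. This covers the single-instanced model. Koana and Kumabe [4] show that one-dimensional high-multiplicity bin packing is even fixed-parameter tractable in $d$. Theorems 1 and 2 rule out the corresponding statements for divisible load, the latter unless P = NP.

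The lower bounds of [5] for integer cones and of [6] for bin packing let the dimension grow logarithmically with the instance. We take the idea of Lemma 7 from [6]; the step from logarithmically many numbers to a fixed number of types is Section III. Koutecký and Zink [8] prove NP-hardness of high-multiplicity scheduling with six job types, but their inputs contain an unbounded list of machine speeds. Our machines are identical.

NP-hard problems described by a bounded number of integers go back to Manders and Adleman [11]. Nguyen and Pak [12] store a long list in the continued fraction of one rational number. Section III-B follows the same general idea of storing data in successive Diophantine approximations. Its nested intervals and the bound in Lemma 1(1) follow Liouville's classical arguments.

## VI. Conclusions

We studied how far the polynomial algorithms for identical applications in the semi-flexible model can be extended. With binary multiplicities, they cannot reach 21 types unless P = NP, although the single-instanced model is polynomial for every fixed number of types. The obstacle is structural: already with 19 types, optimal allocations may need arbitrarily many different groups of machines.

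Our lower bound concerns exact optimization and uses very large numbers. We have not tried to minimize the constant 21, and we leave open the cases $2\le d\le20$. We also leave open whether the problem belongs to NP for every fixed $d$.
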